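# AVERAGE-CASE LOWER BOUNDS FOR A GAUSSIAN LINEAR BILEVEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear bilevel problem (LBP) with independent Gaussian coefficients, unit right-hand side, $n$ variables and about $\alpha n$ constraints, $\alpha>2$. A fixed share $\nu\in(0,1)$ of the variables belongs to the leader. We ask what it costs to improve the bound of the linear relaxation by any fixed percentage. With probability tending to one, outer approximation inside the nonnegative orthant needs exponentially many vertices. Branching on complementarity needs exponentially many nodes, even with all disjunctive cuts up to a rank proportional to $n$. Under the spiked Wishart conjecture of Bandeira, Kunisky and Wein, no algorithm whose bounds are always valid obtains the improvement with high probability in time $\exp(O(n^{1-a}))$, $a>0$. When $\nu$ is below an explicit value $\theta(\alpha)$, the relaxation errs by a fixed percentage, so these lower bounds apply to solving (LBP). Above this value, two linear programs suffice with high probability.

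**Keywords:** Bilevel linear programming, average-case complexity, outer approximation, branch-and-cut.

## 1. INTRODUCTION

The subject of this paper is the random linear bilevel program

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^Tx+c_2^Ty\\
& \text{s.t.} & y \text{ solves } \ \max_y\{b^Ty : A_1x+A_2y\le \mathbf 1\},
\end{array}
$$

where $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$, and $\mathbf 1\in\mathbb R^m$ is the vector of ones. The entries of $A_1,A_2,c_1,c_2,b$ are independent standard Gaussian variables. We fix $\alpha>2$ and $\nu\in(0,1)$, and let $n=n_1+n_2$ grow with $m=\lceil\alpha n\rceil$ and $n_1=\lceil\nu n\rceil$. This is the bilevel version of Borgwardt's model for linear programming [7]. Dropping the optimality of $y$ gives a linear program (R), the high-point relaxation.

Linear bilevel programming is strongly NP-hard [13], and it remains NP-hard with one leader variable [17]. These theorems concern specially built instances. Campêlo and Scheimberg [9] tested a global algorithm on random instances, from a generator different from ours. They found that running times rise steeply as variables pass to the follower. They traced their unsolved instances to the outer approximation step, which must prove that no better point exists, and they proposed looking for a replacement.

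We show that, in the Gaussian model, this difficulty is not particular to outer approximation. Write $V[\cdot]$ for an optimal value, and "w.h.p." for "with probability tending to one". Fix any $\eta\in(0,1)$ and consider the task of bounding $V[LBP]$ by $(1-\eta)V[R]$.

1. Under the spiked Wishart conjecture of [4, 5], no algorithm whose bounds are always valid does this w.h.p. in time $\exp(O(n^{1-a}))$, for any $a>0$ (theorem 5).
2. With no conjecture, w.h.p. it takes $2^{\Omega(n)}$ vertices by outer approximation inside the nonnegative orthant (theorem 7). It also takes $2^{\Omega(n)}$ nodes by branching on complementarity, even with all disjunctive cuts of rank up to a small multiple of $n$ (theorem 10).
3. For $\nu<\theta(\alpha)$, solving (LBP) w.h.p. accomplishes this task for some $\eta$. For $\nu>\theta(\alpha)$, w.h.p. the relaxation already solves it. So the lower bounds reach the boundary of the easy region (theorem 14).

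These results concern methods that guarantee their answer. They do not exclude heuristics that find good points without a proof.

We know of no published average-case lower bound for linear bilevel programs. For comparison, branch-and-bound is polynomial on random binary programs with a fixed number of constraints [11]. The closest work in method is that of Bandeira, Kunisky and Wein [4, 5] on constrained principal components. From them we take the idea of hiding a centered Bernoulli vector in a random subspace. The new step is to match that vector to the slacks of a linear program. This hides a move of the leader that costs almost nothing and leaves the follower almost no room.

Section 2 collects the properties of the random data. Section 3 proves the lower bounds. Section 4 determines when the relaxation has a gap.

## 2. THEORETICAL PRELIMINARIES

### 2.1 AUXILIARY PROBLEMS

Put $z=(x,y)$, $c=(c_1,c_2)$, $A=[A_1\ A_2]$ and $w(z)=\mathbf 1-Az$. Define

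$$Z=\{z: w(z)\ge0\},\qquad Z(t)=\{z\in Z: c^Tz\ge t\},\qquad S=\{u\ge0: A_2^Tu=b\}.$$

Problem (R) is $\max\{c^Tz:z\in Z\}$. A point $z\in Z$ is feasible to (LBP) if, and only if, $u^Tw(z)=0$ for some $u\in S$. Hence no feasible point reaches the level $t$ exactly when the following problem of [9] has positive value:

$$(PC)\qquad \min\{u^Tw(z): z\in Z(t),\ u\in S\}.$$

We denote by $\|\cdot\|$ the Euclidean or operator norm, by $e^+$ the positive part of a vector, and by $e_J$ a subvector. The letter $C$ stands for constants independent of $n$, which may change between occurrences. A *Gaussian* vector or matrix has independent standard normal entries. The standard normal density and distribution function are $\varphi$ and $\Phi$. Convergence in the Wasserstein distance $W_2$ is equivalent to weak convergence together with convergence of second moments.

We use five known facts.

**(F1)** [10] A $K$-Lipschitz function of a Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$. The singular values of a Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

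**(F2)** [12, 18] Let $G,g,h$ be independent and Gaussian, let $X,U$ be compact, and let $\psi$ be continuous. Put

$$F=\min_{x\in X}\max_{u\in U}\ u^TGx+\psi(x,u),\qquad F'=\min_{x\in X}\max_{u\in U}\ \|x\|g^Tu+\|u\|h^Tx+\psi(x,u).$$

Then $\Pr(F<t)\le2\Pr(F'\le t)$. If $X,U$ are convex and $\psi$ is convex-concave, then also $\Pr(F>t)\le2\Pr(F'\ge t)$.

**(F3)** [14] For each $\epsilon>0$ there is $C$ with this property. A uniformly random subspace of $\mathbb R^m$ of dimension at most $(1-\epsilon)m$ w.h.p. satisfies $\|u\|_1\ge\sqrt m\|u\|/C$ for all its elements.

**(F4)** [1, Theorem I] Let $\mathcal T\subset\mathbb R^n$ be a closed convex cone. Let $\operatorname{sd}(\mathcal T)$ be the mean squared norm of the projection of a Gaussian vector on $\mathcal T$. Let $\mathcal L$ be a uniformly random subspace of dimension $k$, and let $t>0$. If $\operatorname{sd}(\mathcal T)+k\le n-t$, then $\mathcal T\cap\mathcal L=\{0\}$. If $\operatorname{sd}(\mathcal T)+k\ge n+t$, then $\mathcal T\cap\mathcal L\ne\{0\}$. Each conclusion fails with probability at most $4e^{-t^2/8n}$.

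**(F5)** [12] Let $\mathfrak h$ be the support function of a subset of the centered ball of radius $K$ in $\mathbb R^n$. Let $G\in\mathbb R^{n\times k}$ and $g\in\mathbb R^n$ be Gaussian. The minimum and the maximum of $\mathfrak h(Ge)$ over unit vectors $e$ have expectations within $K\sqrt k$ of $E\,\mathfrak h(g)$.

By (F1), w.h.p. $\|c\|\le2\sqrt n$, $\|b\|\le\sqrt m$, and the singular values of $A$ and $A_2$ lie in $[\sqrt m/C,2\sqrt m]$. We use these bounds without further comment.

### 2.2 THE FOLLOWER'S CONSTRAINTS

**Lemma 1** *There are $\delta\in(0,1)$ and $K\ge1$ such that w.h.p. the following hold for every index set $J$ with $|J|\le\delta m$:*

*(1) $\|(A_2y)^+_{J^c}\|\ge\sqrt m\|y\|/K$ for all $y$. In particular, $\max_{i\notin J}(A_2y)_i\ge\|y\|/K$.*

*(2) For each $e\in\mathbb R^m$ there is $y$ such that $(A_2y)_J=e_J$ and both $\|y\|$ and $\|A_2y-e\|_\infty$ are at most $K\|e\|/\sqrt m$.*

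*Moreover, w.h.p. $Z$ lies in a centered ball whose radius $K_0$ depends only on $\alpha$.*

Proof: **(1)** Fix $J$. Apply (F2) with $X$ the unit sphere and $U=\{u\ge0:\|u\|=1,\ u_J=0\}$. Unless $g_{J^c}\le0$, we have $F'=\|g^+_{J^c}\|-\|h\|$. This concentrates at $\sqrt{(m-|J|)/2}-\sqrt{n_2}$. Since $\alpha>2$, there is $\epsilon>0$ such that $\Pr(F<\epsilon\sqrt m)\le e^{-\epsilon m}$ whenever $|J|\le\epsilon m$ and $n$ is large. For small $\delta$ there are at most $e^{\epsilon m/2}$ sets $J$, and a union bound gives (1). The same argument for $A$, with $J=\emptyset$, bounds $Z$.

**(2)** Apply (F3) to $\ker A_2^T$. Since $\|u_J\|_1\le\sqrt{\delta m}\|u\|$, for small $\delta$ we get $\|u_{J^c}\|_1\ge\sqrt m\|u\|/C$ on this kernel. There we have $e^Tu\le r\|u_{J^c}\|_1$, where $r=C\|e\|/\sqrt m$. By separation, $e=A_2y+f$ with $f_J=0$ and $\|f\|_\infty\le r$. Finally, $\|A_2y\|\le\|e\|+r\sqrt m$ bounds $\|y\|$. ■

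### 2.3 THE RELAXED PROBLEM

Let $g$ be standard normal and define $\kappa>0$ by $\Pr(g>\kappa)=1/\alpha$. Let $\ell$ have the law of $g-\kappa$ conditioned on $g>\kappa$. Put $\mu=E\ell$ and $\omega=\omega(\alpha)=\sqrt{\mu/\kappa}$. Integration by parts gives $E\ell^2=1-\kappa\mu$.

By lemma 1, (R) has a solution w.h.p. On this event, almost surely, the solution $z^\star$ is unique, its active set $I$ has $n$ elements, and $c=A_I^T\lambda$ with $\lambda>0$. Given $(I,A_I,c)$, the other rows $a_i$ are independent Gaussian vectors conditioned on $a_i^Tz^\star\le1$.

Put $k=1/\|z^\star\|$. Take a uniformly random orthogonal matrix $O$ with first column $kz^\star$, and write $A_IO=[k\mathbf 1\ \ G]$. With an independent chi variable $\chi$ of $n-1$ degrees of freedom, define

$$l=\frac{\chi\lambda}{\sqrt{1+\|\lambda\|^2}},\qquad \Sigma=(I_n+\lambda\lambda^T)^{-1}=I_n-\frac{ll^T}{\chi^2}.$$

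The limit of $V[R]/\sqrt n$ was found by Stojnic [16]. We also need the slacks and the optimal basis.

**Proposition 2** *Suppose only that $m/n\to\alpha>2$.*

*(1) In probability, $k\to\kappa$ and $V[R]/\sqrt n\to\omega$. The empirical laws of the entries of $l$ and of $w(z^\star)$ converge in $W_2$, in probability, to the laws of $\ell$ and of $(1-g/\kappa)^+$.*

*(2) Let $W$ be a Gaussian $n\times(n-1)$ matrix. Conditionally on $(k,\lambda,\chi)$, every Borel set $\mathcal E$ satisfies $\Pr(G\in\mathcal E)\le n\Pr(\Sigma^{1/2}W\in\mathcal E)^{1/2}$.*

Proof: Put $\Delta(G)=|\det[\mathbf 1\ G]|$, and let $\varphi(G)$ be the Gaussian matrix density. First take a fixed basis, not necessarily optimal. By the affine Blaschke–Petkantschin formula [15, Theorem 7.2.7], its pair $(k,G)$ has density

$$\sqrt{2n/\pi}\,e^{-nk^2/2}\,\varphi(G)\Delta(G)/E\Delta(W),\qquad k>0.$$

The independent Gaussian vector $O^Tc$ equals $(k\mathbf 1^T\lambda,G^T\lambda)$. This change of variables has Jacobian $k\Delta(G)$. The basis is optimal when $\lambda\ge0$ and the other constraints hold, and the latter has probability $\Phi(k)^{m-n}$. So, for the optimal basis, $(k,\lambda,G)$ has density

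$$\binom mn\sqrt{\frac{2n}\pi}\,k\,\varphi(k)^n\Phi(k)^{m-n}e^{-k^2(\mathbf 1^T\lambda)^2/2}\ \varphi(G)e^{-\|G^T\lambda\|^2/2}\,\frac{\Delta(G)^2}{E\Delta(W)}.\tag{1}$$

The factor $\varphi(G)e^{-\|G^T\lambda\|^2/2}$ is $(1+\|\lambda\|^2)^{-(n-1)/2}$ times the density of $\Sigma^{1/2}W$.

Let $\Delta_0$ be a product of independent chi variables with $1,\dots,n-1$ degrees of freedom. Then $\Delta(W)$ has the law of $\sqrt n\Delta_0$. Also $\Delta(\Sigma^{1/2}W)$ has the law of $r\Delta_0$, where $r^2=(n+(\mathbf 1^T\lambda)^2)/(1+\|\lambda\|^2)\le n$. The moments of chi variables give

$$\frac{E\Delta_0^4}{(E\Delta_0^2)^2}=\frac{n(n+1)}2,\qquad \frac{E\Delta_0^2}{E\Delta_0}=2^{(n-1)/2}\,\Gamma\Big(\frac{n+1}2\Big).$$

The first identity and the Cauchy–Schwarz inequality prove item (2).

Now integrate $G$ out of (1), using the second identity. Put $t=\chi/\sqrt{1+\|\lambda\|^2}$, so that $l=t\lambda$, and put $a=k\mathbf 1^Tl$. The density of $(k,l,t)$ is at most

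$$n^2\binom mn k\,\varphi(k)^n\Phi(k)^{m-n}e^{-\|l\|^2/2}\ t^{-2}e^{-t^2/2-a^2/2t^2}.$$

Since $\int_0^\infty t^{-2}e^{-t^2/2-a^2/2t^2}dt=\sqrt{\pi/2}\,e^{-a}/a$, the density of $(k,l)$ is at most

$$\frac{2n^2}{\mathbf 1^Tl}\cdot\binom mn\Phi(k)^{m-n}(1-\Phi(k))^n\cdot\prod_{i=1}^n\frac{\varphi(k+l_i)}{1-\Phi(k)}.\tag{2}$$

W.h.p. $k\le\|A\|/\sqrt n\le C$. Also $\mathbf 1^Tl\ge\|l\|\ge1$ w.h.p., because $\|\lambda\|\ge\|c\|/\|A\|$. So we may restrict (2) to these ranges.

The middle factor of (2) is a binomial probability. It is exponentially small outside any fixed neighborhood of $\kappa$. The last factor is the density of $n$ independent copies of $g-k$ conditioned on $g>k$. Under it, the empirical mean of a bounded continuous function, or of the square, has exponentially small deviation probabilities, uniformly for $k\le C$. The corresponding expectations are continuous in $k$. These exponential bounds absorb the factor $2n^2$, which proves the limits of $k$ and $l$.

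By duality, $V[R]=\mathbf 1^Tl/t$. Since $t^2/n=(\chi^2-\|l\|^2)/n\to\kappa\mu$, we get $V[R]/\sqrt n\to\omega$. The limit for the slacks follows from the conditional law of the rows outside $I$. ■

The lower bounds set aside the first $d$ variables of the leader. Let $A_0$ and $c_0$ be their columns and costs. Let $z'$ solve (R) with these variables fixed at zero. Note that $z'$ and $w(z')$ do not depend on $(A_0,c_0)$.

**Corollary 3** *Given $\eta\in(0,1)$, there is $\zeta\in(0,\nu)$ such that, if $d/n\to\zeta$, then w.h.p. $c^Tz'\ge(1-\eta/4)\omega\sqrt n$. The empirical law of $w(z')$ converges in $W_2$, in probability, to a fixed law.*

Proof: Apply proposition 2 with $n-d$ variables. The limit of $c^Tz'/\sqrt n$ is $\sqrt{1-\zeta}\,\omega(\alpha/(1-\zeta))$, which tends to $\omega(\alpha)$ as $\zeta\to0$. ■

## 3. LOWER BOUNDS FOR ALGORITHMS

Throughout this section $\eta\in(0,1)$ is fixed and $\zeta$ is given by corollary 3.

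### 3.1 GENERAL ALGORITHMS

Algorithms work with real numbers. They may use arithmetic, comparisons, square roots, fixed real constants and Gaussian samples. A *bounding algorithm* returns, on every instance, an upper bound on $V[LBP]$, possibly $+\infty$.

The spiked Wishart problem has parameters $\gamma>1$, $\beta\in(-1,0)$ and $\rho\in(0,1)$. Its input is a matrix $Y\in\mathbb R^{p\times N}$, with $p=\lceil N/\gamma\rceil$, drawn from one of two laws.

- In the *null* case, $Y$ is Gaussian.
- In the *planted* case, $\xi\in\{0,1\}^N$ has independent entries of mean $\rho$, and $s=(\xi-\rho\mathbf 1)/\sqrt{\rho(1-\rho)N}$. The rows of $Y$ are independent with law $\mathcal N(0,I_N+\beta ss^T)$. If $\beta\|s\|^2\le-1$, which has vanishing probability, then $Y=0$.

A *detector* names the case correctly w.h.p. under both laws.

**Conjecture 4** (Bandeira, Kunisky and Wein) *For all such $\gamma,\beta,\rho$ and all $a>0$, no detector runs in time $\exp(O(N^{1-a}))$.*

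This is a special case of [5, Conjecture 10], since $\beta^2<\gamma$. It is unproved. The evidence for it is the failure of polynomial tests of degree $o(N/\log N)$ [4].

**Theorem 5** *Suppose that a bounding algorithm runs in time $T(n)$ and w.h.p. returns at most $(1-\eta)V[R]$. Then, for some $\gamma,\beta,\rho$ as above, there is a detector running in time $T(n)+N^{O(1)}$, with $n\le N$. Hence, under conjecture 4, $T(n)$ is not $\exp(O(n^{1-a}))$ for any $a>0$.*

Proof: Take $\delta,K$ from lemma 1. By corollary 3, there is $\Lambda$ with $\|w(z')\|^2\le\Lambda n$ w.h.p. Let $\tau>0$ be a small number, to be chosen in terms of $\eta,K,\omega$ only. Put

$$L=\alpha+1+\Lambda/\tau^2,\qquad \gamma=\frac L{L-\zeta},\qquad\rho=\frac{\delta\alpha}{3L}.$$

Choose $\beta$ so close to $-1$ that

$$2\sqrt{1+\beta}\le(\sqrt\gamma-1)\sqrt{\rho/L}.\tag{3}$$

*Construction.* Given $Y$, let $n=\lfloor N/L\rfloor$ and $d=N-p$. Then $d/n\to\zeta$. Draw all the data of (LBP) except $A_0$, and compute $z'$ and $w'=w(z')$. By Borgwardt's polynomial bound on the expected number of pivots [7], this succeeds w.h.p. within a polynomial time limit. Put $q_i=\lfloor (w_i'/\tau)^2\rfloor+1$, so that

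$$w'_i\le\tau\sqrt{q_i}\le w'_i+\tau.\tag{4}$$

W.h.p. $\sum_iq_i\le m+\Lambda n/\tau^2\le N$. If the computation or this inequality fails, take for $A_0$ a fresh Gaussian matrix. Otherwise choose disjoint subsets of $\{1,\dots,N\}$ of sizes $q_1,\dots,q_m$. Let row $i$ of $\Pi\in\mathbb R^{m\times N}$ be the indicator of the $i$-th subset divided by $\sqrt{q_i}$. These rows are orthonormal.

Let the columns of $Q$ be a uniformly random orthonormal basis of $\ker Y$, which w.h.p. has dimension $d$. Let $R_0$ be the triangular Gram–Schmidt factor of an independent Gaussian $N\times d$ matrix. Set

$$H=QR_0,\qquad A_0=\Pi H.$$

Run the bounding algorithm on this instance. Answer "null" if, and only if, it returns at most $(1-3\eta/4)\omega\sqrt n$.

*Null case.* The subspace $\ker Y$ is uniformly distributed, so $H$ is Gaussian and independent of the other data. Hence so is $A_0$, and the instance has exactly the law of our model. By proposition 2, the answer is "null" w.h.p.

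*Planted case.* It suffices to show that w.h.p. $V[LBP]\ge(1-\eta/2)\omega\sqrt n$. Items (1) and (2) of lemma 1 and corollary 3 still apply, because they do not involve $A_0$.

We have $\|Ys\|/\|s\|=(\sqrt{1+\beta}+o(1))\sqrt p$ w.h.p. The restriction of $Y$ to $s^\perp$ is Gaussian, with least singular value at least $(\sqrt\gamma-1-o(1))\sqrt p$. Solving $Ye=-Ys$ with $e\perp s$ and using (3), we obtain

$$\operatorname{dist}(s,\ker Y)\le\sqrt{\rho/L}\,\|s\|.$$

The vector $f=\tau(\mathbf 1-\xi/\rho)$ is a multiple of $s$, and $\|f\|^2\le\tau^2N/\rho$ w.h.p. Let $Hx_0$ be its projection on $\ker Y$. Then $\|f-Hx_0\|\le\tau\sqrt{N/L}\le\tau\sqrt m$. Also $\|x_0\|\le C$, since $H$ has the singular values of a Gaussian matrix.

We have $(\Pi f)_i=\tau\sqrt{q_i}-\pi_i$, where $\pi=(\tau/\rho)\Pi\xi\ge0$. W.h.p. the support $J$ of $\pi$ has at most $2\rho N\le\delta m$ elements. Let $z^1$ be $z'$ with its first $d$ entries replaced by $x_0$. By (4),

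$$w(z^1)=w'-\Pi Hx_0=\pi+e,\qquad\|e\|\le2\tau\sqrt m.$$

Put $r=2K\tau$. Lemma 1(2) gives $y$ with $\|y\|\le r$ and $\|A_2y-e\|_\infty\le r$. The point $z^2=(z^1+(0,y))/(1+r)$ satisfies

$$w(z^2)=\frac{r\mathbf 1+\pi+e-A_2y}{1+r}.$$

Thus $z^2\in Z$, and $w_i(z^2)\le2r$ for all $i\notin J$.

Let the leader play the $x$-part of $z^2$. If $z^2+(0,y')\in Z$, then $(A_2y')_i\le2r$ outside $J$, so $\|y'\|\le2Kr$ by lemma 1(1). The follower's feasible set is therefore nonempty and compact, and his optimal answer moves $z^2$ by at most $2Kr$. It follows that

$$V[LBP]\ge\frac{c^Tz'+c_0^Tx_0-r\|c\|}{1+r}-2Kr\|c\|.$$

Since $c_0$ is independent of $x_0$, w.h.p. $c_0^Tx_0=o(\sqrt n)$. By corollary 3, the right side is at least $(1-\eta/2)\omega\sqrt n$ when $\tau$ is small. ■

### 3.2 OUTER APPROXIMATION

The rest of this section uses no conjecture. Put $d=\lfloor\zeta n\rfloor$ and $Z_\eta=Z((1-\eta)V[R])$.

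**Lemma 6** *There are constants $C$ and $\delta_1\in(0,1)$ such that w.h.p.:*

*(1) There are $\bar z\in Z$ and $\bar u\in S$, chosen independently of $A_0$, such that $c^T\bar z\ge(1-\eta/2)\omega\sqrt n$. The vector $\bar w=w(\bar z)$ does not depend on $A_0$ either, and all entries of $\bar w$ and $\sqrt m\,\bar u$ lie in $[1/C,C]$.*

*(2) For every $J$ with $|J|\le\delta_1m$, there are $z\in Z_\eta$ with $w(z)_J=0$ and $u\in S$ with $u_J=0$.*

Proof: **(1)** Let $\tau>0$ and $r=K\tau$. By corollary 3 there is $M$ such that $e=(w(z')-M\mathbf 1)^+$ has norm at most $\tau\sqrt m$ w.h.p. Take $y$ for this $e$ from lemma 1(2), and put $\bar z=(z'+(0,y))/(1+2r)$. Its slacks lie in $[r/(1+2r),M+3r]$. Its value is as claimed when $\tau$ is small.

By separation, $S$ meets the box $[1,C]^m/\sqrt m$ provided that

$$\sqrt m\,b^Ty+\|A_2y\|_1\le C\|(A_2y)^+\|_1\quad\text{for all }y.$$

The left side is at most $3m\|y\|$. Apply lemma 1(1) with $J$ indexing the $\lfloor\delta m\rfloor$ largest entries of $A_2y$. It shows that at least $\delta m$ entries are at least $\|y\|/K$. So $C=3K/\delta$ works.

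**(2)** Apply lemma 1(2) to the vector that equals $\bar w$ on $J$ and zero elsewhere. The point $z=\bar z+(0,y)$ has $w(z)_J=0$. Both $\|y\|$ and the change in any other slack are at most $C\sqrt{\delta_1}$. Thus $z\in Z_\eta$ when $\delta_1$ is small. The vector $u$ exists by lemma 1(1) and Farkas' lemma. ■

Outer approximation replaces one of the two sets in (PC) by a larger polyhedron and examines its vertices. We assume that the sign constraints are kept. Accordingly, an *outer approximation proof at level $t$* is a polyhedron $\mathcal O\subset\mathbb R^m_+$ of one of two kinds:

- $\mathcal O\supset S$, and $\min_{z\in Z(t)}u^Tw(z)>0$ at every vertex $u$ of $\mathcal O$;
- $\mathcal O\supset w(Z(t))$, and $\min_{u\in S}u^Tw>0$ at every vertex $w$ of $\mathcal O$.

**Theorem 7** *There is $\sigma>0$ such that w.h.p. every outer approximation proof at a level $t\le(1-\eta)V[R]$ has at least $2^{\sigma n}$ vertices.*

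Proof: We have $Z(t)\supset Z_\eta$. By lemma 6(2), every vertex of $\mathcal O$ has more than $\delta_1m$ nonzero entries. Draw $\lfloor\delta_1m\rfloor$ indices independently and uniformly. By the same lemma, some point of $\mathcal O$ vanishes on all of them. Such points form a face of the pointed polyhedron $\mathcal O$, so some vertex vanishes on them. A given vertex does so with probability at most $(1-\delta_1)^{\lfloor\delta_1m\rfloor}$. The number of vertices is at least the reciprocal of this number. ■

### 3.3 BRANCH-AND-CUT

For a convex set $Q\subset Z\times S$, define

$$\mathcal D(Q)=\bigcap_{i=1}^m\operatorname{conv}\{(z,u)\in Q: u_iw_i(z)=0\}.$$

The inequalities valid for the iterate $\mathcal D^r(Q)$ are the disjunctive, or lift-and-project, cuts of rank at most $r$; see [2, 3].

A *branch-and-cut proof of rank $r$ at level $t$* is a finite binary tree of sets with root $Z\times S$. The two children of a node add $w_i(z)=0$ and $u_i=0$ respectively, for some $i$. At every leaf $Q$, the set $\mathcal D^r(Q)$ has no point with $c^Tz\ge t$. The branching rule and the number of cuts are unrestricted.

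We shall place a section of a cube inside $Z\times S$. Put $\bar W=\operatorname{diag}(\bar w)$, $\bar U=\operatorname{diag}(\bar u)$ and

$$B=\{s\in\mathbb R^m:\bar Ws\in\operatorname{range}A,\ A_2^T\bar Us=0\}.$$

Each $s\in B\cap[-1,1]^m$ determines a point $(z(s),u(s))\in Z\times S$, affinely in $s$, by

$$w(z(s))=\bar W(\mathbf 1+s),\qquad u(s)=\bar U(\mathbf 1-s).\tag{5}$$

Here $w_i=0$ means $s_i=-1$, and $u_i=0$ means $s_i=1$. Write $B_J=\{s\in B:s_J=0\}$.

**Lemma 8** *There are $C_1,\delta_2>0$ such that w.h.p. the following holds. Whenever $|J|+1\le\delta_2m$ and $i\notin J$, some $v\in B_J$ has $v_i=1$ and $\|v\|^2\le C_1$.*

Proof: Put $D=\sqrt m\,\bar U\bar W^{-1}$, whose diagonal entries lie in $[1/C,C]$. Define

$$P=I_m-A_2(A_2^TDA_2)^{-1}A_2^TD,\qquad F=\bar W^{-1}PA_0.$$

The matrix $P$ is an orthogonal projection for the inner product given by $D$. Hence $\|P\|\le C$ and $\|F\|\le C\sqrt n$. Since $A_2^TDP=0$ and $\operatorname{range}PA_0\subset\operatorname{range}A$, the range of $F$ lies in $B$.

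Let $e$ be supported on a set $J'$ with $|J'|\le\delta_2m\le\delta m$. We have $P^Te=e-DA_2y$ for some $y$. The entries outside $J'$ and lemma 1(1) give $\sqrt m\|y\|\le C\|P^Te\|$. Consequently $\|e\|\le C\|P^Te\|$.

For fixed $J'$, the vectors $P^T\bar W^{-1}e$ form a subspace of dimension at most $\delta_2m$, independent of $A_0$. Suppose $\delta_2m\le d/16$. By (F1), $A_0^T$ multiplies all norms on this subspace by at least $\sqrt d/2$, except with probability $2e^{-d/32}$. For small $\delta_2$, a union bound over $J'$ gives $\|F^Te\|\ge\sqrt n\|e\|/C$ for all such $e$.

Let $P_B$ be the orthogonal projection on $B$. Since $F^Te=F^TP_Be$, we obtain $\|P_Be\|\ge\|e\|/C$. The map $e\mapsto P_Be$ is the adjoint of the restriction $B\to\mathbb R^{J'}$. So this restriction has a right inverse of norm at most $C$. Take $J'=J\cup\{i\}$. ■

Fix $h=\delta_3m$, where $0<\delta_3<\delta_2$. By (5), $\|z(s)-\bar z\|\le C\|s\|/\sqrt m$. We may therefore take $\delta_3$ so small that w.h.p.

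$$z(s)\in Z_\eta\quad\text{for all } s\in B\cap[-1,1]^m \text{ with } \|s\|^2\le h.\tag{6}$$

Put $J(s)=\{j:|s_j|=1\}$, and note that $|J(s)|\le\|s\|^2$. Define

$$\mathcal G(t)=\{s\in B\cap[-1,1]^m: s\perp B_{J(s)},\ \|s\|^2\le t\}.$$

The next result is a protection lemma in the sense of [8]. Its proof adapts one phase of the Gram–Schmidt walk of [6].

**Lemma 9** *Assume the conclusion of lemma 8, with $n$ large. Let $t+4C_1\le h$, $s\in\mathcal G(t)$ and $i\notin J(s)$. Then $s$ is a convex combination of points of $\mathcal G(t+4C_1)$ that agree with $s$ on $J(s)$ and have $i$-th entry $\pm1$. Both signs occur.*

Proof: Start from $s^0=s$. Suppose that $s^k$ has $i\notin J_k=J(s^k)$ and $\|s^k\|^2\le h$. Let $v^k$ be the shortest vector of $B_{J_k}$ with $i$-th entry 1. By lemma 8, $\|v^k\|^2\le C_1$. The line $s^k+\mathbb Rv^k$ meets the cube in a segment with $s^k$ in its relative interior. Split $s^k$ into the two endpoints, and let $s^{k+1}$ be either one. Then $J_{k+1}$ strictly contains $J_k$.

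By minimality, $v^j\perp B_{J_j\cup\{i\}}$. For $j'>j$, the difference $v^{j'}-v^{j'-1}$ belongs to this subspace. Since these subspaces decrease with $j$, the vectors $v^j-v^{j-1}$, with $v^{-1}=0$, are pairwise orthogonal. Summation by parts gives

$$s^{k+1}-s=\sum_{j=0}^k(s_i^{j+1}-s_i^j)v^j=\sum_{j=0}^k(s_i^{k+1}-s_i^j)(v^j-v^{j-1}).$$

Thus $\|s^{k+1}-s\|^2\le4\|v^k\|^2\le4C_1$. Also $s^{k+1}-s$ lies in $B_{J_0}$, which is orthogonal to $s$. So $\|s^{k+1}\|^2\le t+4C_1\le h$, and the splitting can continue.

Every branch ends with $i\in J_{k+1}$. Then $B_{J_{k+1}}$ is orthogonal to $s,v^0,\dots,v^k$, so $s^{k+1}\in\mathcal G(t+4C_1)$. Both signs occur because $|s_i|<1$. ■

**Theorem 10** *There is $\sigma>0$ such that w.h.p. every branch-and-cut proof of rank at most $\sigma n$, at a level $t\le(1-\eta)V[R]$, has at least $2^{\sigma n}$ leaves.*

Proof: Put $r=\lfloor h/8C_1\rfloor$, and consider a proof of rank at most $r$. Say that $s$ *reaches* a node $Q$ if $(z(s),u(s))\in Q$. This means that certain entries of $s$ have prescribed values $\pm1$. The points produced from $s$ by lemma 9 then reach $Q$ as well.

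By lemma 9 and induction on $j\le r$, every $s\in\mathcal G(h-4C_1j)$ that reaches $Q$ has its image in $\mathcal D^j(Q)$. In view of (6), no point of $\mathcal G(h/2)$ reaches a leaf.

We claim that a node reached by some $s\in\mathcal G(h/2-4C_1j)$ has at least $2^j$ leaves below it. This is clear for $j=0$. For $j\ge1$ we use induction on the height of the node. The node is not a leaf, so it branches on some $i$. If $i\in J(s)$, then $s$ reaches a child and the claim follows. Otherwise, by lemma 9, both children are reached by points of $\mathcal G(h/2-4C_1(j-1))$. Each has at least $2^{j-1}$ leaves, which proves the claim.

Since $0\in\mathcal G(0)$ reaches the root, the tree has at least $2^r$ leaves. ■

## 4. THE RELAXATION GAP

### 4.1 THE CRITICAL SHARE

It remains to find when $V[LBP]$ is a fixed percentage below $V[R]$. Let $g$ be standard normal and independent of $\ell$. For square-integrable random variables $U\ge0$, define $\Psi(U)\ge0$ and $\theta=\theta(\alpha)$ by

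$$\Psi(U)^2=\kappa^2(EU)^2+\Big[\Big(\sqrt{1+EU^2-(E\ell U)^2}-E\,gU\Big)^+\Big]^2,\qquad\theta=\inf_{U\ge0}\Psi(U)^2.$$

Write $\|U\|$ for the $L^2$ norm. The square root is at least $\sqrt{1+\kappa\mu\|U\|^2}$. For every $M$ we have $E\,gU\le M\,EU+\|(g-M)^+\|\,\|U\|$. Taking $M$ large, we obtain

$$\Psi(U)\ge\|U\|/C.\tag{7}$$

Since also $\Psi(U)\ge1-\|U\|$, we have $\theta>0$. A small positive multiple of $g^+$ shows that $\theta<1$.

**Lemma 11** *The cone $\mathcal T=\{z:A_Iz\le0\}$ satisfies $\operatorname{sd}(\mathcal T)/n\to\theta$ in probability.*

Proof: The norm of the projection on $\mathcal T$ equals the distance to the polar cone. For a Gaussian vector $(h_0,h')$, in the coordinates given by $O$, this distance is

$$F=\min_{u\ge0}\|(h_0-k\mathbf 1^Tu,\ h'-G^Tu)\|.$$

By (F1), it suffices to prove that $F/\sqrt n\to\sqrt\theta$. By proposition 2, we may fix a deterministic sequence $(k,l,\chi)$ with the stated limits and $\chi^2/n\to1$. We may also replace $G$ by $\Sigma^{1/2}W$, provided that our failure probabilities are exponentially small.

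Now $h'-G^Tu=\tilde Gq$, where $\tilde G=[h'\ \ {-W^T}]$ is Gaussian and $q=(1,\Sigma^{1/2}u)$. Hence

$$F=\min_{u\ge0}\max_{\|v\|\le1}\ v^T\tilde Gq+\sqrt{1-\|v\|^2}\,|h_0-k\mathbf 1^Tu|.$$

The last term is convex-concave. Form the auxiliary problem of (F2), with Gaussian vectors $g'$ and $(g_0,-\hat g)$. Put $U=\sqrt n\,u$ and $\tilde g=\Sigma^{1/2}\hat g$, and let $E_n$ be the average over the $n$ coordinates. Then $F'/\sqrt n=\inf_{U\ge0}\Psi_n(U)$, where

$$\Psi_n(U)^2=\Big(kE_nU-\frac{h_0}{\sqrt n}\Big)^2+\Big[\Big(\frac{\|g'\|}{\sqrt n}\sqrt{1+E_nU^2-\frac n{\chi^2}(E_nlU)^2}+\frac{g_0}{\sqrt n}-E_n\tilde gU\Big)^+\Big]^2.$$

Fix a small $\epsilon>0$. Except with exponentially small probability, the quantities $|h_0|$, $|g_0|$ and $|\,\|g'\|-\sqrt n\,|$ are at most $\epsilon\sqrt n$. With the same exception, the empirical law of $(\tilde g_i,l_i)$ is within $\epsilon$ of the law of $(g,\ell)$ in $W_2$. Indeed, $I_n-\Sigma^{1/2}$ has rank one and norm at most one, so this distance tends to zero by the law of large numbers. It is $n^{-1/2}$-Lipschitz in $\hat g$, so (F1) applies.

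Couple the two laws optimally on one probability space. Letting $U$ range over this space changes neither infimum, because conditional expectation preserves the linear terms and does not increase $EU^2$. Both radicands are at least $(1+\|U\|^2)/C$. Therefore

$$|\Psi_n(U)-\Psi(U)|\le C\epsilon(1+\|U\|).$$

By (7), $\inf\Psi_n=\sqrt\theta+O(\epsilon)$, with or without the restriction $\|U\|\le C$. The first inequality of (F2), applied on increasing balls, bounds $F$ from below. The second, applied on $\|u\|\le C$, bounds it from above. ■

**Proposition 12** *(1) If $\nu>\theta$, then w.h.p. $z^\star$ solves (LBP).*

*(2) If $\nu<\theta$, there is $\eta_0>0$ such that w.h.p. $V[LBP]\le(1-\eta_0)V[R]$.*

Proof: The law of $\mathcal T$ is invariant under rotations. So (F4) applies to any subspace independent of $\mathcal T$.

**(1)** By lemma 11 and (F4), w.h.p. $\mathcal T$ meets $\{0\}\times\mathbb R^{n_2}$ only at zero. Then $y^\star$ is the follower's only feasible answer to $x^\star$.

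**(2)** Put $\epsilon=(\theta-\nu)/3$ and $j=\lfloor\epsilon'n\rfloor$, where $0<\epsilon'<\epsilon$. For a set $J$ of $j$ indices outside $I$, let

$$\mathcal L_J=\{(0,y):b^Ty=0,\ (A_2y)_J=0\}.$$

This subspace has dimension $n_2-1-j$. Given $(I,A_I,c)$, the rows in $J$ have density at most $2^j$ times the Gaussian density. By (F4), the event that $\operatorname{sd}(\mathcal T)\ge(\theta-\epsilon)n$ and $\mathcal T\cap\mathcal L_J=\{0\}$ for some $J$ has probability at most $4\binom mj2^je^{-\epsilon^2n/8}$. Fix $\epsilon'$ so small that this tends to zero. Then w.h.p. all these intersections are nontrivial.

Suppose that $z\in Z$ has at most $j$ active constraints outside $I$, and let $J$ contain them. A nonzero vector of $\mathcal T\cap\mathcal L_J$ is a feasible direction for the follower that preserves his objective. Almost surely, however, his optimal answers are unique. Indeed, $b$ is not spanned by fewer than $n_2$ rows of $A_2$, so the rows in the support of any $u\in S$ span $\mathbb R^{n_2}$. Hence $z$ is not feasible to (LBP).

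It remains to show that all nearly optimal points of (R) are of this kind. Put $f(R)=R^2-\alpha E[((Rg-1)^+)^2]$. Then $f'(R)=2R(1-\alpha\Pr(g>1/R))$, so $f$ has the strict maximum $f(1/\kappa)=\omega^2$. Fix a small $r>0$, and choose $t\in(0,\omega)$ with $t^2>f(1/\kappa\pm r)$.

For $R=1/\kappa\pm r$, let $X=\{z:\|z\|=R,\ c^Tz\ge t\|c\|\}$. If $X$ is nonempty, apply (F2) to $u^T(Az-\mathbf 1)$ with $U=\{u\ge0:\|u\|=1\}$. W.h.p.

$$F'\ge\|(Rg-\mathbf 1)^+\|-\|h\|\sqrt{R^2-t^2}-R\frac{|h^Tc|}{\|c\|}=\sqrt n\Big(\sqrt{R^2-f(R)}-\sqrt{R^2-t^2}+o(1)\Big).$$

The constant in parentheses is positive, so w.h.p. $X\cap Z=\emptyset$.

The convex set $Z(t\|c\|)$ w.h.p. contains $z^\star$, whose norm tends to $1/\kappa$. It therefore lies between the spheres of radii $1/\kappa\pm r$. By the parallelogram law, its points satisfy $\|z-z^\star\|^2\le16r/\kappa$.

By proposition 2 there is $\tau>0$, independent of $r$, such that w.h.p. at most $j/2$ constraints outside $I$ have $w_i(z^\star)\le\tau$. Among the constraints with larger slack, at most $16r\|A\|^2/(\kappa\tau^2)$ are active at $z$. This is below $j/2$ when $r$ is small. Thus w.h.p. $V[LBP]\le t\|c\|$, and $t\|c\|/V[R]\to t/\omega<1$. ■

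### 4.2 CONSEQUENCES FOR THE ORIGINAL PROBLEM

When the leader's share is small, the relaxation errs by a large factor.

**Proposition 13** *There is $C_2$, depending only on $\alpha$, such that w.h.p. $V[LBP]\le C_2\nu^{1/4}V[R]$.*

Proof: Since $V[LBP]\le V[R]$, we may assume that $\nu$ is small. The support function $\mathfrak h$ of $Z$ is w.h.p. $K_0$-Lipschitz, and $\mathfrak h(c)=V[R]$. By (F1) and proposition 2, its Gaussian mean is $(\omega+o(1))\sqrt n$. By (F5) and (F1), w.h.p. $\mathfrak h$ is within $\epsilon=C\sqrt\nu$ of $\omega$ on the unit sphere of a random subspace of dimension $n_1+2$.

By rotation invariance, this holds for the subspace $\mathbb R^{n_1}\times\operatorname{span}(b,c_2)$. So the projection of $Z$ on it lies between the balls of radii $\omega-\epsilon$ and $\omega+\epsilon$.

Let $(x,y)$ be feasible to (LBP). Write its projection as $(x,p,q)$ in orthonormal coordinates, with $p=b^Ty/\|b\|$. The outer ball gives $\|x\|^2+p^2+q^2\le(\omega+\epsilon)^2$. Since the follower maximizes $p$, the inner ball gives $\|x\|^2+p^2\ge(\omega-\epsilon)^2$. Hence $q^2\le4\omega\epsilon$, and w.h.p.

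$$c_1^Tx+c_2^Ty\le K_0\|c_1\|+K_0\frac{|c_2^Tb|}{\|b\|}+2\|c_2\|\sqrt{\omega\epsilon}\le C\nu^{1/4}\sqrt n.$$

Proposition 2 completes the proof. ■

Recall that an $\varepsilon$-global solution is a feasible point whose value is within $\varepsilon$ of $V[LBP]$. The last theorem collects what the preceding results say about computing one.

**Theorem 14** *Let $\alpha>2$ and $\nu\in(0,1)$.*

*(1) If $\nu>\theta(\alpha)$, then w.h.p. two linear programs find a global solution of (LBP) and verify it.*

*(2) If $\nu<\theta(\alpha)$, there is $\sigma>0$ such that the following hold with $\varepsilon=\sigma\sqrt n$.*

- *W.h.p., at every level $t\le V[LBP]+\varepsilon$, each outer approximation proof has at least $2^{\sigma n}$ vertices, and each branch-and-cut proof of rank at most $\sigma n$ has at least $2^{\sigma n}$ leaves.*
- *Under conjecture 4, no algorithm for $\varepsilon$-global solutions whose answers are always correct halts w.h.p. within time $\exp(O(n^{1-a}))$, for any $a>0$.*

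*(3) Under conjecture 4, no bounding algorithm with such a running time returns w.h.p. a bound of at most $V[LBP]/(2C_2\nu^{1/4})$.*

Proof: **(1)** Solve (R), and then solve the follower's problem at $x^\star$. Apply proposition 12(1).

**(2)** By propositions 2 and 12(2), w.h.p. $V[LBP]+\varepsilon\le(1-\eta_0/2)V[R]$ when $\sigma$ is small. After decreasing $\sigma$, theorems 7 and 10 with $\eta=\eta_0/2$ give the first assertion.

For the second, stop the algorithm at its time limit. Return the value of its solution plus $\varepsilon$, or $+\infty$ if it has produced none. This is a bounding algorithm, and theorem 5 applies.

**(3)** By proposition 13, such a bound is w.h.p. at most $V[R]/2$. Apply theorem 5. ■
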